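# LAG Can Converge Logarithmically Slowly: A Lower Bound for Online Assignment with Reusable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

In online assignment with reusable resources, each arriving task occupies some servers for a random time and earns a reward that depends on which servers it gets. Gurushankar recently proved that the index policy LAG attains an LP upper bound as the number $m$ of arrivals per step and the number $n$ of server copies per arrival grow. The theorem assumes strict underload and a global attractor for the fluid model. It gives no rate.

We show that no polynomial rate can be added. We construct one fixed instance that satisfies both assumptions and on which the optimality gap of LAG is $\Theta(1/\log m)$ for all $n\ge m$. On this instance every fluid trajectory earns exactly the optimal reward after finitely many steps, and a Whittle index policy has gap $O(1/\sqrt m)$.

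Two upper bounds complement the example. The logarithmic rate is the worst possible among instances whose fluid trajectories lose a bounded total reward. If the attractor is Lyapunov stable, the gap is $O(1/\sqrt{\min(m,n)})$.

## 1 Introduction

Call centers, journals and dispatch services match a stream of tasks to servers that differ in quality and return after each job. Exact control of such systems is usually intractable, so simple policies are justified through a mean-field limit. One writes down the fluid dynamics of the policy, checks that every trajectory converges to the optimum, and concludes that large systems are nearly optimal.

Gurushankar [1] carries out this program for the Lagrangian index policy LAG. We ask how large a system must be before that conclusion takes effect. Random fluctuations have order $1/\sqrt m$, which suggests that $m\approx\eta^{-2}$ suffices for accuracy $\eta$. We show that LAG can need $m=e^{\Omega(1/\eta)}$.

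### 1.1 Model

An instance has $R$ servers, $V$ task types, scores $s_{vr}\ge0$, arrival rates $\lambda_v>0$ with $\sum_v\lambda_v\le1$, random durations $D_v\in\{1,\dots,d\}$, and a demand $k$. The $(m,n)$-scaled system of [1] runs as follows.

- **(A1) Partition.** There are $mn$ copies of each server. At every step they are dealt uniformly at random to $m$ dispatchers, $n$ to each.
- **(A2) Arrivals.** Each dispatcher independently receives a type-$v$ task with probability $\lambda_v$, and no task with the remaining probability.
- **(A3) Service.** A dispatcher with at least $nk$ free copies must give its task exactly $nk$ of them. Otherwise the task is lost. Each copy of server $r$ earns $s_{vr}$, and all the chosen copies are busy for the same $D_v$ following steps.

Let $\mathrm{OPT}$ be the LP value defined in Section 3.1, and let $\mathrm{Reward}_{m,n}(\pi)$ be the long-run expected reward per step of policy $\pi$. We study

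$$\mathrm{Gap}_{m,n}(\pi)=\mathrm{OPT}-\frac{\mathrm{Reward}_{m,n}(\pi)}{mn}.$$

Our bounds hold from every initial state. The constants $c,C>0$ depend only on the instance and may change from line to line. We write $\|\cdot\|$ for the $\ell_1$ norm, $|\cdot|$ for the Euclidean norm, and $\sigma=\min(m,n)^{-1/2}$.

### 1.2 Why This Problem Is Hard

For a general dynamical system, slow convergence is easy to arrange by making the drift very flat near the equilibrium. The fluid map of LAG is piecewise affine, so it has no such regime. A stable attractor always gives the square-root rate (Theorem 4.2).

A slow instance must therefore have an *unstable* equilibrium that still attracts *every* trajectory. These requirements conflict. Instability tends to create cycles, and one periodic orbit would violate the attractor assumption. We also cannot prescribe the dynamics directly. They must arise from scores, arrival rates and bounded service times.

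### 1.3 Our Contributions

**A logarithmic lower bound.** Our instance has six server pools arranged in a ring, a reserve, 18 task types and $k=1$.

**Theorem 1.1 (Informal; see Theorem 4.1).** *Some instance satisfies every hypothesis of the optimality theorem of [1] and has $\mathrm{Gap}_{m,n}(\mathrm{LAG})=\Theta(1/\log m)$ for $n\ge m$.*

This range includes the balanced scaling $m=n$ and the scaling $m=\lfloor\sqrt n\rfloor$ of the experiments in [1]. The loss is caused by the policy, since the Whittle baseline of those experiments has gap $O(1/\sqrt m)$ on the same instance. The lower bound also survives a square-root safety margin in the load (Proposition 4.9).

**A mechanism.** Two kinds of task overflow in opposite directions around the ring, which amplifies small shortages. A third, rare kind forces overflow either to keep doubling or to stop. In the fluid model it therefore stops for good. In the stochastic system, noise restarts it, and a large burst recurs within $O(\log m)$ steps.

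**Matching upper bounds.** If fluid trajectories lose a uniformly bounded total reward, as they do in our instance, the gap is $O(1/\log\min(m,n))$. So the example is extremal in this class.

## 2 Related Work

### 2.1 Parallel Server Systems

Rybko and Stolyar [2] showed that priorities, unequal service times and opposed routes can destabilize a queueing network. Our amplifier has a similar flavor. In many-server systems, Stolyar and Yudovina [3] found locally unstable fluid equilibria under load balancing, and Perry and Whitt [4] found oscillating fluid solutions under an overload control. We must produce an instability while excluding every persistent oscillation.

### 2.2 Online Assignment with Reusable Resources

Dickerson et al. [5] study reusable resources through competitive ratios. The closest work is [1], which introduces the LP, the policy and the scaling used here. It proves that the gap tends to zero and examines the speed only by simulation. Lemma 4.3 below is a variant of its one-step estimate.

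### 2.3 Restless Bandits and Mean-Field Analysis

The global attractor assumption comes from Weber and Weiss [6] and Verloop [7]. For $N$ arms, Gast, Gaujal and Yan [8] prove an exponential rate when attraction is uniform and the equilibrium lies inside an affine piece of the dynamics. For equilibria on the boundary of a piece, they give an example of order $N^{-1/2}$ and state their belief that $O(N^{-1/2})$ always holds. We show that the analogue for LAG is true under uniform attraction and false under the pointwise attraction assumed in [1, 7].

Hong et al. [9, 10] design policies that need no attractor, and prove an $\Omega(N^{-1/2})$ gap for a class of locally unstable bandits. Ying [11] obtains polynomial mean-field error under local exponential stability. Gast, Latella and Massink [12] observe numerically that accuracy degrades without it. We know of no earlier logarithmic lower bound for an index policy with a global attractor.

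Three classical ideas enter the proof. Attractive but unstable equilibria go back to Vinograd [13]. Logarithmic escape and recurrence times under small noise appear in Kifer [14] and in Stone and Holmes [15]. Proving instability with an increasing indefinite function is Chetaev's method [16].

## 3 Our Proposed Instance

### 3.1 The LP and the LAG Policy

$\mathrm{OPT}$ is the value of the program called OCC-LP(0) in [1]:

$$\max\sum_{v,r}s_{vr}u_{vr}\quad\text{s.t.}\quad\sum_ru_{vr}=k\lambda_v,\qquad\phi_r=1-\sum_v\mathbb E[D_v]u_{vr},\qquad0\le u_{vr}\le\lambda_v\phi_r.$$

LAG fixes an optimal solution $(u^*,\phi^*)$ and optimal dual prices $(\ell^*,q^*)$. Its index is $L(v,r)=s_{vr}-\ell_v^*-\mathbb E[D_v]q_r^*$. By [1, Lemma B.1], under strict underload (Assumption 4.1) every optimal $(u,\phi)$ satisfies

$$q_r^*=\sum_v\lambda_vL(v,r)^+,\qquad L(v,r)>0\Rightarrow u_{vr}=\lambda_v\phi_r,\qquad L(v,r)<0\Rightarrow u_{vr}=0.\tag{1}$$

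Given free fractions $\phi\in[0,1]^R$, the *waterfill* $W_v(\phi)$ spends a budget of $k$ in three stages.

1. It fills the servers of positive index, in decreasing order of index.
2. It gives $\min(\phi_r,\theta u^*_{vr})$ to each zero-index server with $u^*_{vr}>0$, raising $\theta$ until the budget or these capacities run out.
3. It fills all other servers, in decreasing order of index.

Ties follow a fixed order. A dispatcher that sees free fractions $\phi$ and accepts its task assigns $nW_v(\phi)$ copies, with rounding error below one copy per server. The map $W_v$ is 4-Lipschitz in $\ell_1$ [1, Lemma 4.2]. The same is true for any other index table, with stage 2 left empty.

### 3.2 The Ring Instance

Set $k=1$. There are six *pools* of $N$ servers each, indexed by $p\in\mathbb Z_6$, and a *reserve* of $2d$ servers. Each pool $p$ is the *home* of three task types.

| Type | Rate | $\Pr(D\ge s)$ | Neighbor |
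|---|---|---|---|
| short | $1/10$ | $(1-\mu)^{s-1}$ for $1\le s\le d_1$ | pool $p+1$ |
| medium | $1/40$ | $1-(s-1)/d_2$ for $1\le s\le d_2$ | pool $p-1$ |
| long | $\varepsilon$ | $1$ for $1\le s\le d$ | none |

The tail probabilities are zero beyond the stated ranges. A task scores 3 in its home pool, 2 in its neighbor, 1 in the reserve, and 0 elsewhere.

Put $\mu=10^{-5}$ and $\gamma=\mu/50$, and choose the other parameters in this order.

- **(P1)** Take integers $d_1\ge10$ and then $d_2\ge100d_1$ so large that
$$\sum_{s\ge1}\kappa(s)(1+\gamma)^{1-s}\le\frac{\gamma^2}{6},\qquad\text{where }\ \kappa(s)=\mathbf 1[s>d_1]+\frac{s+2d_1}{d_2}.$$
- **(P2)** Put $H=6d_2$ and $K=(2d_2)^6$. Take $d$ to be a multiple of $4H$ with $d\ge8HKd_2$ and $(1+\gamma)^d\ge6/\gamma$.
- **(P3)** Take $\varepsilon\in[d_1/d_2,\,2d_1/d_2]$ so that the load $\sum_v\lambda_v\mathbb E[D_v]$ of one pool's three types is an integer. This is possible because $\varepsilon d$ ranges over an interval of length at least one. Define $N$ so that this load is $N-1$.

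The total arrival rate $6(1/8+\varepsilon)$ is less than one.

### 3.3 LAG on the Ring

**Lemma 3.1 (Ranking).** *The LP has a unique optimum. It serves every task at home, and $\phi^*_r=1/N$ for every pool server. For all optimal dual prices and all tie-breaking orders, LAG fills the home pool first, then the neighbor if there is one, then the reserve, then the other servers.*

At the optimum each pool thus has total free mass one, exactly what one task needs. Proofs of all lemmas are in the appendices.

## 4 Mean-Field Convergence Rates

### 4.1 The Fluid Model and the Main Theorems

A state $x$ records the fraction $x_{r,i}$ of copies of server $r$ with $i$ busy steps left. Let $\mathcal X$ be the polytope of all states, and write $W_v(x)$ for the waterfill at the free fractions $(x_{r,0})_r$.

The linear map $\mathrm{Age}$ moves mass from each level $i\ge1$ to level $i-1$. For $w\in\mathbb R^R$, the displacement $\Delta_i(w)$ moves mass $w_r$ of each server $r$ from level $0$ to level $i$. The fluid map and the fluid loss are

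$$G(x)=\mathrm{Age}(x)+\sum_{v,i}\lambda_v\Pr(D_v=i)\,\Delta_i(W_v(x)),\qquad g(x)=\mathrm{OPT}-\sum_{v,r}\lambda_vs_{vr}W_{vr}(x).$$

The function $g$ is Lipschitz, and $G$ is 9-Lipschitz.

**Assumption 4.1 (Strict underload).** $\chi:=R-k\sum_v\lambda_v\mathbb E[D_v]-k>0$.

**Assumption 4.2 (Global attractor).** There is $x^*$ with $G^t(x)\to x^*$ for every $x\in\mathcal X$.

Under these assumptions the gap of LAG tends to zero as $m,n\to\infty$ [1, Theorem 4.1]. The state given by $x^*_{r,0}=\phi^*_r$ and $x^*_{r,i}=\sum_v\Pr(D_v\ge i)u^*_{vr}$ is always a fixed point of $G$, with $g(x^*)=0$ [1, Lemma 4.3]. It is therefore the only possible attractor.

**Theorem 4.1 (Logarithmic convergence).** *On the ring instance, the following hold for all optimal dual prices and all tie-breaking orders.*

*(a) Assumptions 4.1 and 4.2 hold. For every $x\in\mathcal X$, we have $g(G^t(x))=0$ for all large $t$, and $\sum_{t\ge0}g(G^t(x))\le C$.*

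*(b) There is $m_0$ such that, for all $n\ge m\ge m_0$,*
$$\frac{c}{\log m}\le\mathrm{Gap}_{m,n}(\mathrm{LAG})\le\frac{C}{\log m}.$$

*(c) The Whittle baseline of [1], whose index is $s_{vr}-\mathbb E[D_v]\sum_{v'}\lambda_{v'}(s_{v'r}-s_{vr})^+$, has gap at most $C/\sqrt m$ for all $n\ge m$.*

**Theorem 4.2 (Upper bounds).** *Consider any instance satisfying Assumptions 4.1 and 4.2, and let $m,n\ge2$.*

*(a) If $\sup_{x,T}\sum_{t<T}g(G^t(x))<\infty$, then $\mathrm{Gap}_{m,n}(\mathrm{LAG})\le C/\log\min(m,n)$.*

*(b) Suppose $x^*$ is Lyapunov stable, meaning that trajectories starting close enough to $x^*$ stay within any prescribed distance of it. Then $\mathrm{Gap}_{m,n}(\mathrm{LAG})\le C\sigma$.*

### 4.2 Lemmas Concerning the Stochastic System

Call $x$ *well stocked* if $\sum_rx_{r,0}\ge k+\chi/2$. For one step, let $\zeta_{vi}$ be the fraction of dispatchers whose task has type $v$ and duration $i$, minus $\lambda_v\Pr(D_v=i)$.

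**Lemma 4.3 (Tracking).** *Under Assumption 4.1, consider any waterfill policy, with its own $G$ and $g$. From a well-stocked state $x$, the next state $X'$ satisfies*

$$\Big\|X'-G(x)-\sum_{v,i}\zeta_{vi}\Delta_i(W_v(x))\Big\|\le Y,\tag{2}$$

*where $Y$ is independent of $\zeta$ and $\mathbb EY\le C/\sqrt n$. Moreover, for every initial state there is a stationary version $X(t)$ of the chain with*

$$|\mathrm{Gap}_{m,n}-\mathbb E\,g(X(0))|\le C\sigma,\qquad\mathbb E\|X(t)-G^t(X(0))\|\le C9^t\sigma.\tag{3}$$

The rest of this section concerns the ring. Let $\mathcal X^\circ$ be the set of states in which, for each $1\le i\le d$, the total mass at levels $i$ and above is at most $d+1-i$. Each step assigns total mass at most one. So fluid and stochastic trajectories enter $\mathcal X^\circ$ within $d$ steps and never leave it.

States in $\mathcal X^\circ$ have busy mass at most $d$, so the reserve never runs out. Since $R=6N+2d$ and $\chi=2d+5$, they are also well stocked. The second bound in (3) therefore holds from each fixed starting state in $\mathcal X^\circ$ as well.

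Write $\hat x$ for the *pooled* state, obtained by summing $x$ over the servers of each pool and of the reserve. Put $\mathrm{dist}(x)=\|\hat x-\hat x^*\|$. The *shortage* of pool $p$ is $y_p=1-\hat x_{p,0}$, and its *overflow* is $z_p=y_p^+$.

By Lemma 3.1, a task with home $p$ places mass $1-z_p$ at home. A short or medium task places $\min(z_p,1-y_{p'})$ in its neighbor $p'$. Everything else goes to the reserve. Hence

$$\tfrac18\|z(x)\|\le g(x)\le\|z(x)\|\qquad(x\in\mathcal X^\circ).\tag{4}$$

### 4.3 Overflow Vanishes in the Fluid Model

Write $z(t)=z(G^t(x))$. The next lemma reduces the fluid model to an inequality for a single pool.

**Lemma 4.4 (One pool controls the ring).** *Let $x\in\mathcal X^\circ$ and $A(t)=\sum_{s=1}^Hz_0(t-s)$. For all $t\ge d+H$ and all $p$,*

$$z_p(t)\le KA(t),\qquad z_0(t)\le\Big(KA(t)-\varepsilon\sum_{s=1}^dz_0(t-s)\Big)^+.\tag{5}$$

The subtracted term is the room left at home by long tasks that overflowed to the reserve. It has memory $d$, while the term that sustains overflow has the much shorter memory $H$. Overflow can therefore continue only by outgrowing its past.

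Define the *activity* $a(x)=\sum_{2d\le t<5d/2}z_0(t)$. It is a Lipschitz function of $x$ with values in $[0,d/2]$. Say that $x$ *dies* if $z(t)=0$ for all $t\ge3d$.

**Lemma 4.5 (Double or die).** *Let $x\in\mathcal X^\circ$.*

*(a) Either $x$ dies, or $a(G^{d/2}(x))\ge2a(x)>0$.*

*(b) We have $\mathrm{dist}(G^{4d}(x))\le Ca(x)$. If $x$ dies, then $\mathrm{dist}(G^t(x))=0$ for all $t\ge4d$.*

### 4.4 Noise Restarts Overflow

A shortage sends short and medium tasks in opposite directions until it is absorbed. The short tasks finish first and leave the medium ones misplaced. This recreates the shortage, rotated and enlarged.

We first analyze an idealized recursion with geometric short tasks, medium tasks that never finish, and no long tasks. Let $P$ be the cyclic shift $(Pw)_p=w_{p-1}$. For zero-sum vectors $e,f\in\mathbb R^6$ and an overflow vector $z$, set

$$f'=(1-\mu)f+\tfrac1{10}(P-I)z,\qquad e'=e+\tfrac1{40}(P^{-1}-I)z.\tag{6}$$

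Put $\bar y=e+f$ and $\bar u=e+\frac14P^{-1}f$. Let $\bar u_1$ be the orthogonal projection of $\bar u$ onto the span of $(\cos\frac{\pi p}3)_p$ and $(\sin\frac{\pi p}3)_p$, and let $\bar u_2=\bar u-\bar u_1$. Define

$$\Psi=|\bar u_1|-|\bar u_2|-\tfrac1{40}|\bar y|,\qquad\Upsilon=|\bar u|+|\bar y|.$$

Note that $\Psi\le\Upsilon$.

**Lemma 4.6 (Amplification).** *If $|z-\bar y^+|\le\gamma\Upsilon$, then one step of (6) gives $\Psi'\ge\Psi+\gamma\Upsilon$.*

Exponential growth makes the differences between (6) and the true dynamics negligible. Let $\omega_p=\cos(\pi p/3)/\sqrt3$, so that $|\omega|=1$. Let $\Theta$ be the pooled displacement that moves mass $\omega_p$ of each pool $p$ from level $0$ to level $d$. Put $\delta=\gamma^2/12$.

**Lemma 4.7 (Escape).** *Let $0<h\le1$, and let $x(0),x(1),\ldots\in\mathcal X^\circ$ satisfy*

$$\|\hat x(0)-\hat x^*-h\Theta\|\le\delta h,\qquad\|x(t)-G(x(t-1))\|\le\delta h(1+\gamma)^t\quad(t\ge1).$$

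*Then $\max_pz_p(x(t))>1/2$ for some $t\le C(1+\log(1/h))$.*

Lemma 4.5 brings the stochastic system back near equilibrium. A fluctuation in the long arrivals then supplies the displacement $h\Theta$.

**Lemma 4.8 (Bursts recur).** *There are $p_0>0$ and $m_0$ such that the following holds for $n\ge m\ge m_0$. From every state in $\mathcal X^\circ$, with probability at least $p_0$, the chain under LAG visits $\mathcal B=\{x:\max_pz_p(x)>1/2\}$ within $C\log m$ steps.*

### 4.5 Proof of Logarithmic Convergence

*Proof of Theorem 4.1.* **(a)** Assumption 4.1 holds because $\chi=2d+5$. After discarding $d$ steps, we may take $x\in\mathcal X^\circ$.

By Lemma 4.5(a), the activities of the states $G^{jd/2}(x)$ are positive and double at each increment of $j$ until one of these states dies. Activities are at most $d/2$, so one does die, and the activities up to that point sum to at most $d$. The first $2d$ steps and the last block of $d/2$ steps contribute at most their lengths. Hence $\sum_tz_0(t)\le4d$. By (4) and (5), the total loss is bounded uniformly in $x$, and the loss is eventually zero.

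It remains to show that the full state converges. By Lemma 4.5(b), the pooled state eventually equals $\hat x^*$. From then on the reserve is idle, and every task takes all the free mass of its home pool.

The row $(x_{r,i})_i$ of each pool server then evolves as the law of a Markov chain. This chain counts down to $0$ and jumps from $0$ to $i$ with probability $\sum_v\lambda_v\Pr(D_v=i)$, summed over the three home types. It is irreducible because of the long type, and it has a self-loop at $0$. Its law converges to its unique stationary law, which is the corresponding row of $x^*$.

**(b)** The upper bound follows from (a) and Theorem 4.2(a). For the lower bound, take the stationary chain of Lemma 4.3, which is supported on $\mathcal X^\circ$. Lemma 4.8 and a union bound over time give

$$(1+C\log m)\Pr(X(0)\in\mathcal B)\ge p_0.$$

By (4), $g\ge0$ on $\mathcal X^\circ$ and $g\ge1/16$ on $\mathcal X^\circ\cap\mathcal B$. So (3) gives, for large $m$,

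$$\mathrm{Gap}_{m,n}(\mathrm{LAG})\ge\frac{p_0}{16(1+C\log m)}-\frac C{\sqrt m}\ge\frac c{\log m}.$$

**(c)** The Whittle index is 3 at home and 1 in the reserve. In a neighbor it is $2-\mathbb E[D_v](1/8+\varepsilon)<1$, since every mean duration exceeds 9. Elsewhere it is at most 0.

On $\mathcal X^\circ$ this policy therefore sends all overflow to the reserve. After $d$ fluid steps each pool holds only its own tasks, so its busy mass is at most $N-1$ and the fluid loss is zero. Applying (3) with $t=d$ bounds the gap by $C\sigma$. ∎

Each pool of the ring is staffed exactly to its demand. The lower bound persists under a margin of the same order as the fluctuations.

**Proposition 4.9 (Square-root safety margin).** *Multiply all arrival rates of the ring by $1-\theta$, where $0<\theta\le m^{-1/2}$, and recompute OPT and LAG. The lower bound of Theorem 4.1(b) still holds, with constants independent of $\theta$.*

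## 5 Conclusion

The hypotheses that make LAG asymptotically optimal do not imply any polynomial rate. This remains true when every fluid trajectory reaches the optimal reward in finite time. Checking that trajectories converge is therefore not enough for a quantitative guarantee. Adding Lyapunov stability restores the square-root rate.

The result is asymptotic. Our constants are very large, and we make no claim about the instances simulated in [1]. Two questions remain open: the rate on the ring when $m$ is much larger than $n$, and whether instances with unbounded total fluid loss can converge more slowly still.

## A Deferred Proofs for the Ring Instance

*Proof of Lemma 3.1.* The LP value is at most $3\sum_v\lambda_v$, with equality exactly when all tasks are served at home. In that case $\sum_r\phi_r=1$ within each pool. The demand constraint then forces $u_{vr}=\lambda_v\phi_r$ at home. So $\phi_r=1-(N-1)\phi_r$, which gives $\phi_r=1/N$. This solution is feasible.

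By (1), a home server has $L(v,r)\ge0$ and $u^*_{vr}>0$, so it belongs to stage 1 or 2. Every other server has $u^*_{vr}=0<\lambda_v\phi_r^*$. It has $L(v,r)\le0$ and belongs to stage 3.

In particular, $q^*=0$ on the reserve, and so $\ell_v^*\ge1$ for all $v$. For a pool server $r$, the inequality $L(v,r)\ge0$ for its long type now gives $0\le q_r^*\le2/d$.

Stage 3 orders servers by $s_{vr}-\mathbb E[D_v]q_r^*$. This is at least $2-2d_2/d>1$ in a neighbor, equals 1 in the reserve, and is at most 0 elsewhere. ∎

For the next proofs, let $\alpha(s)$ and $\beta(s)$ denote $\lambda_v\Pr(D_v\ge s)$ for a short and a medium type, respectively. Both are nonincreasing and at most 1. Set $z(t)=0$ for $t<0$, and define

$$F_p(t)=\sum_{s\ge1}\alpha(s)z_p(t-s),\qquad S_p(t)=\sum_{s\ge1}\beta(s)z_p(t-s),\qquad J_p(t)=\varepsilon\sum_{s=1}^dz_p(t-s).$$

These are the masses of pool $p$'s short, medium and long tasks that are in service away from home.

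*Proof of Lemma 4.4.* At a time $t\ge d$, pool $p$ holds mass $N-1-F_p-S_p-J_p$ of its own tasks. It holds mass at most $F_{p-1}+S_{p+1}$ of other tasks. Writing $Z_p=F_p-S_{p+1}-J_{p+1}$, we get

$$y_p+F_p\le F_{p-1}+S_{p+1}-S_p-J_p=Z_{p-1}+S_{p+1}\qquad(t\ge d).\tag{7}$$

For $1\le j\le d_1$, the difference $\beta(s)-\beta(s+j)$ is at most $\varepsilon$, and it vanishes for $s>d_2$. Since $d\ge d_1+d_2$, it follows that

$$S_p(t-j)\le S_p(t)+J_p(t)\qquad(1\le j\le d_1).\tag{8}$$

Let $t\ge d+d_1$. If $F_p(t)=0$, then $Z_p(t)\le0$. Otherwise let $\tau$ be the last time before $t$ with $z_p(\tau)>0$, so that $\tau\ge t-d_1$ and $z_p(\tau)=y_p(\tau)$. Monotonicity of $\alpha$, followed by (7) and (8), gives

$$F_p(t)\le y_p(\tau)+F_p(\tau)\le Z_{p-1}(\tau)+S_{p+1}(\tau)\le Z_{p-1}(\tau)+S_{p+1}(t)+J_{p+1}(t).$$

In both cases,

$$Z_p(t)^+\le\max_{1\le j\le d_1}Z_{p-1}(t-j)^+.$$

Put $A_j(t)=\sum_{s=1}^{jd_2}z_0(t-s)$, so that $A_6=A$. We have $Z_0(t)\le F_0(t)\le\sum_{s=1}^{d_1}z_0(t-s)$. Apply the last display for $p=1,\dots,5$. Since $6d_1\le d_2$, it yields $Z_p(t)^+\le A_1(t)$ for all $p$ and all $t\ge d+d_2$.

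Now go around the ring in the other direction. By (7),

$$z_p(t)\le A_1(t)+\sum_{s=1}^{d_2}z_{p+1}(t-s)\qquad(t\ge d+d_2).$$

Induction on $j=1,\dots,5$ gives $z_{6-j}(t)\le(2d_2)^jA_j(t)$ for $t\ge d+jd_2$. This proves the first bound in (5) for $p\ne0$.

For $t\ge d+H$, each of $F_5(t)$ and $S_1(t)$ is then at most $d_2(2d_2)^5A(t)=KA(t)/2$. By (7), $y_0\le F_5+S_1-J_0\le KA-J_0$. This proves both bounds for $p=0$. ∎

*Proof of Lemma 4.5.* (a) Suppose $z_0$ vanishes at $H$ consecutive times in $[2d,3d)$. By (5) and induction, all of $z$ vanishes at every later time, so $x$ dies.

Suppose there is no such run. Then $a(x)>0$. Split $[5d/2,3d)$ into $d/(4H)$ intervals of length $2H$. The second half of each interval contains a time $t$ with $z_0(t)>0$. At that time (5) gives

$$KA(t)>\varepsilon\sum_{s=1}^dz_0(t-s)\ge\varepsilon a(x).$$

The times counted in $A(t)$ lie in the same interval. Summing over intervals and using $\varepsilon d\ge8HK$,

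$$a(G^{d/2}(x))\ge\frac d{4H}\cdot\frac\varepsilon K\,a(x)\ge2a(x).$$

(b) The pooled state at time $t\ge d$ is an affine function of the pooled allocations in the preceding $d$ steps. Therefore $\mathrm{dist}(G^t(x))\le C\sum_{s=1}^d\|z(t-s)\|$, which settles the case where $x$ dies.

In general, $z_0(t)\le a(x)$ on $[2d,2d+H)$. Applying (5) step by step gives $\|z(t)\|\le Ca(x)$ on $[2d+H,4d)$, and the first claim follows. ∎

*Proof of Lemma 4.6.* Let

$$Q=(I-\tfrac14P^{-1})^{-1},\qquad B=\tfrac14P^{-1}Q,\qquad\Gamma=\tfrac1{10}(P-I)+\tfrac1{40}(P^{-1}-I).$$

Their Euclidean operator norms are at most $4/3$, $1/3$ and $1/4$. By definition, $-f=Q(\bar u-\bar y)$. The terms in $z$ cancel in $\bar u'$, and (6) becomes

$$\bar u'=\bar u+\mu B(\bar u-\bar y),\qquad\bar y'=\bar y+\Gamma z+\mu Q(\bar u-\bar y).$$

*The vector $\bar u$.* The matrix $B$ is circulant. On zero-sum vectors its eigenvalues are $\rho/(4-\rho)$, where $\rho\ne1$ is a sixth root of unity. Their real parts are $1/13$ for $\rho=e^{\pm i\pi/3}$, then $-1/7$ for $\rho=e^{\pm2i\pi/3}$, and $-1/5$ for $\rho=-1$. Since $1-2\mu/7+\mu^2/9\le(1-\mu/13)^2$,

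$$|\bar u_1'|\ge(1+\tfrac\mu{13})|\bar u_1|-\tfrac\mu3|\bar y|,\qquad|\bar u_2'|\le(1-\tfrac\mu{13})|\bar u_2|+\tfrac\mu3|\bar y|.$$

*The vector $\bar y$.* Put $w=\bar y^+$ and $b=|(P-I)w|$. Wherever $\bar y_p<0$, we have $w_p=0$ and so $(\Gamma w)_p\ge0$. Hence $\langle\bar y,\Gamma w\rangle\le\langle w,\Gamma w\rangle=-b^2/16$. Also $|\Gamma w|\le b/8$. Thus

$$|\bar y+\Gamma w|^2\le|\bar y|^2-\tfrac7{64}b^2.$$

Because $\bar y$ has zero sum, some coordinate of $w$ vanishes. So $2\max_pw_p\le\|(P-I)w\|\le\sqrt6\,b$, and

$$|\bar y|\le\|\bar y\|=2\|w\|\le10\max_pw_p\le5\sqrt6\,b.$$

It follows that $|\bar y+\Gamma w|\le(1-\frac1{3000})|\bar y|$. Using $|z-w|\le\gamma\Upsilon$,

$$|\bar y'|\le(1-\tfrac1{3000})|\bar y|+\tfrac\gamma4\Upsilon+\tfrac{4\mu}3\Upsilon.$$

*Combining the bounds.* Since $|\bar u_1|+|\bar u_2|\ge|\bar u|$,

$$\Psi'-\Psi\ge\Big(\frac\mu{13}-\frac\mu{30}\Big)|\bar u|+\Big(\frac1{120000}-\frac{2\mu}3-\frac\mu{30}\Big)|\bar y|-\frac\gamma{160}\Upsilon.$$

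For $\mu=10^{-5}$, both coefficients in parentheses exceed $\mu/25=2\gamma$. ∎

*Proof of Lemma 4.7.* Here $y(t)$, $z(t)$, $F$, $S$ and $J$ refer to the sequence $x(t)$. Let $\tau\le\infty$ be the first time with $\max_pz_p>1/2$.

Before $\tau$, every overflow is at most $1/2$ and every pool has free mass at least $1/2$. So neighbors absorb all short and medium overflow. Unrolling the definition of $G$ gives, for $t\le\tau$,

$$y(t)=(P-I)F(t)+(P^{-1}-I)S(t)-J(t)+h\omega\mathbf 1[t<d]+\nu(t).$$

Here $\nu(t)$ is the busy mass contributed by the errors in the hypothesis. It satisfies

$$|\nu(t)|\le\delta h\sum_{s=0}^t(1+\gamma)^s\le\tfrac\gamma6h(1+\gamma)^t.$$

Run (6) with the actual overflows $z(t)$, starting from $e(0)=h\omega$ and $f(0)=0$. Then $\Psi(0)=\frac{39}{40}h\ge h/2$. In $\bar y(t)$, the kernels $\alpha(s)$ and $\beta(s)$ are replaced by $\frac1{10}(1-\mu)^{s-1}$ and $\frac1{40}$, and $J$ is absent. Comparing kernels,

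$$|y(t)-\bar y(t)|\le\sum_{s=1}^t\kappa(s)|z(t-s)|+h\mathbf 1[t\ge d]+\tfrac\gamma6h(1+\gamma)^t.\tag{9}$$

We prove by induction that $|y(t)-\bar y(t)|\le\gamma\Psi(t)$ for $t\le\tau$. Suppose this holds at all times $j<t$. Then $|z(j)-\bar y(j)^+|\le\gamma\Upsilon(j)$, so Lemma 4.6 gives

$$\Psi(j+1)\ge\Psi(j)+\gamma\Upsilon(j)\ge(1+\gamma)\Psi(j).$$

Also $|z(j)|\le|y(j)|\le2\Upsilon(j)\le2\Psi(j+1)/\gamma$. Consequently

$$\Psi(t)\ge\tfrac h2(1+\gamma)^t,\qquad|z(t-s)|\le\tfrac2\gamma(1+\gamma)^{1-s}\Psi(t)\quad(1\le s\le t).$$

Each of the three terms in (9) is now at most $\gamma\Psi(t)/3$. The first uses (P1) and the second uses (P2). This completes the induction.

Finally, $|z|\le\sqrt6$ and (6) give $\Psi(t)\le|\bar u(t)|\le1+t$. So $\frac h2(1+\gamma)^t\le1+t$ for all $t\le\tau$, which forces $\tau\le C(1+\log(1/h))$. ∎

## B Deferred Proofs for the Convergence Rates

*Proof of Lemma 4.3.* Let $\phi$ be the free fractions of $x$, and let $\phi^{(j)}$ be those seen by dispatcher $j$. Each coordinate of $\phi^{(j)}$ is a normalized hypergeometric variable with variance at most $1/n$. So $\mathbb E\|\phi^{(j)}-\phi\|\le R/\sqrt n$.

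As $x$ is well stocked, dispatcher $j$ can lose its task only if $\|\phi^{(j)}-\phi\|>\chi/2$. For a task of any type $v$, its assignment divided by $n$ therefore differs from $W_v(x)$ by at most

$$Y_j=4\|\phi^{(j)}-\phi\|+R/n+k\,\mathbf 1\big[\|\phi^{(j)}-\phi\|>\chi/2\big].$$

Markov's inequality gives $\mathbb EY_j\le C/\sqrt n$. Thus (2) holds with $Y=\frac2m\sum_jY_j$, which depends only on the partition. The same estimate shows that the expected normalized reward of the step is within $C/\sqrt n$ of $\mathrm{OPT}-g(x)$. Since $\mathbb E|\zeta_{vi}|\le m^{-1/2}$, we also have $\mathbb E\|X'-G(x)\|\le C\sigma$.

The chain is finite, so its long-run reward is the one-step reward under some stationary law. Every stationary law gives probability at most $e^{-\chi^2m/(2k^2d)}$ to states that are not well stocked [1, proof of Lemma 4.6]. This proves the first bound in (3), and the second for $t=1$. The general case follows by induction, because $G$ is 9-Lipschitz. ∎

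*Proof of Lemma 4.8.* Here $\sigma=m^{-1/2}$. We join three stages by the strong Markov property.

*Return.* Let $\mathcal Q$ be the set of states in $\mathcal X^\circ$ that die or have $a(x)\le M\sigma$, where $M\ge2$ is a large constant. Put $\psi(x)=\log(1+a(x)/\sigma)$.

Start from $x\notin\mathcal Q$, and write $b=a(x)/\sigma>M$. By Lemma 4.5(a), (3) and Markov's inequality, $a(X(d/2))\ge\frac74a(x)$ except with probability $C/b$. On that event $\psi$ rises by at least $\log\frac32$. Otherwise it falls by at most $\log(1+b)$. So for $M$ large,

$$\mathbb E\,\psi(X(d/2))-\psi(x)\ge\Big(1-\frac Cb\Big)\log\frac32-\frac Cb\log(1+b)\ge\frac14.$$

Since $0\le\psi\le\log(1+d\sqrt m)$, optional stopping bounds the expected time to reach $\mathcal Q$ by $2d\log(1+d\sqrt m)$. From any state in $\mathcal Q$, Lemma 4.5(b) and (3) give $\mathbb E\,\mathrm{dist}(X(4d))\le C\sigma$.

Apply Markov's inequality twice. With probability at least $1/4$, within $C\log m$ steps the chain reaches a state with $\mathrm{dist}\le C_1\sigma$, for a constant $C_1$.

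*Seed.* Start from such a state $x$, and set $h=M_1\sigma$, where the constant $M_1$ is fixed below. Let $\mathcal E$ be the event that

- $|\zeta_{vd}-h\omega_p|\le\sigma$ when $v$ is the long type of pool $p$, and
- $|\zeta_{vi}|\le\sigma$ for every other pair $(v,i)$.

Restricted to pairs of positive probability, $\sqrt m\,\zeta$ converges to a Gaussian vector. The limit is nondegenerate, because a dispatcher receives no task with positive probability. The event $\mathcal E$ asks that $\sqrt m\,\zeta$ lie in a fixed cube, so $\Pr(\mathcal E)$ has a positive limit. Independently, the variable $Y$ in (2) is at most $C\sigma$ with probability at least $1/2$.

Suppose both events occur and $m$ is large enough that $h\le1$. We have $\|z(x)\|\le C_1\sigma$. So $\mathrm{dist}(G(x))\le C\sigma$, and each pooled waterfill is within $C\sigma$ of unit mass at home. By (2), the next state satisfies

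$$\|\hat X'-\hat x^*-h\Theta\|\le C_2\sigma,$$

where $C_2$ does not depend on $M_1$. This is at most $\delta h$ once $M_1\ge C_2/\delta$.

*Growth.* Reset time so that $X(0)=X'$. Each later one-step error has mean at most $C\sigma$. The second hypothesis of Lemma 4.7 therefore fails with probability at most

$$\sum_{t\ge1}\frac{C\sigma}{\delta h(1+\gamma)^t}=\frac C{\delta\gamma M_1}.$$

Fix $M_1\ge C_2/\delta$ so that this is at most $1/2$. When the hypothesis holds, Lemma 4.7 puts the chain in $\mathcal B$ within $C\log m$ steps.

For large $m$, all three stages succeed with probability at least $\Pr(\mathcal E)/16$, which is bounded away from zero. ∎

*Proof of Theorem 4.2.* (a) By stationarity, (3) and the hypothesis,

$$T\,\mathbb E\,g(X(0))=\sum_{t<T}\mathbb E\,g(X(t))\le C+C9^T\sigma.$$

Take $T=\lceil\log_9(1/\sigma)\rceil$ and use the first bound in (3).

(b) Each waterfill is continuous and affine on each of finitely many polyhedra. This is clear for stages 1 and 3. In stage 2, the allocation is affine in the capacities and the remaining budget once the set of full servers is fixed. So $G$ has the same property.

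Hence, within some distance $r_0$ of $x^*$, the set $\mathcal X$ coincides with a cone at $x^*$, and

$$G(x^*+\theta w)-x^*=\theta\,\big(G(x^*+w)-x^*\big)\qquad(x^*+w\in\mathcal X,\ \|w\|\le r_0,\ 0\le\theta\le1).$$

By stability, choose $r_1$ so that trajectories starting within $r_1$ of $x^*$ stay within $r_0$. Choose also an open neighborhood $U$ of $x^*$ whose trajectories stay within $r_1/2$. The open sets $G^{-t}(U)$ cover the compact set $\mathcal X$. So some $T$ satisfies $\|G^T(x)-x^*\|\le r_1/2$ for all $x$.

This gives $\|G^T(x)-x^*\|\le\frac12\|x-x^*\|$ whenever $\|x-x^*\|\ge r_1$. The same inequality holds for closer states, by scaling down a trajectory that starts at distance exactly $r_1$. By stationarity and (3),

$$\mathbb E\|X(0)-x^*\|\le\tfrac12\mathbb E\|X(0)-x^*\|+C9^T\sigma.$$

So $\mathbb E\|X(0)-x^*\|\le C\sigma$. The claim follows from (3), since $g$ is Lipschitz and $g(x^*)=0$. ∎

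*Proof of Proposition 4.9.* With the reduced rates, spreading each type evenly over its home pool is optimal and leaves every upper bound on $u_{vr}$ slack. By (1), $q^*=0$ and $L(v,r)=s_{vr}-3$. So LAG has the ranking of Lemma 3.1.

Define $G$, $g$ and $\zeta$ using the new waterfills, together with the original rates and LP value. Lemmas 4.4–4.7 depend on the waterfills only through the ranking, so they still hold. Inequality (2) is unchanged. Each $\zeta_{vi}$ now has mean $O(\sigma)$, which preserves the tracking bound in (3).

In the proof of Lemma 4.8, impose $\mathcal E$ on $\zeta-\mathbb E\zeta$. This changes only the constant $C_2$. The Gaussian limit is the same along every sequence with $\theta\le m^{-1/2}$, so the lemma holds uniformly in $\theta$. The fluid loss under the reduced rates is $(1-\theta)g$, and the lower-bound argument of Theorem 4.1(b) applies. ∎
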